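\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\hc}{\hat{c}}
\newcommand{\dc}{\delta_{\hat{c}}}
\newcommand{\Pm}{P_{\max}}
\newcommand{\tX}{\tilde{X}}

\begin{document}

\title{A Short Analysis of Pareto Optimization for Subset Selection with Static and Dynamic Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Pareto optimization algorithm POMC for maximizing a monotone function $f$ with submodularity ratio $\alpha_f$ under a monotone cost constraint with bound $B$. Roostapour, Neumann, Neumann and Friedrich showed that it reaches the ratio $\phi=(\alpha_f/2)(1-e^{-\alpha_f})$ for any budget $b\le B$ within $O(n\Pm B/\dc)$ iterations, where $\Pm$ bounds the population size and $\dc$ is the least marginal cost. We give a short, self-contained proof that estimates the change of one potential in one iteration. The same estimate covers budget increases, improves the ratio to $\alpha_f/(2+\varepsilon)$ for any fixed $\varepsilon>0$, and removes the factor $B/\dc$. We also show that $O(n\Pm\log n)$ iterations give $\phi$-approximations for all budgets at once, and that the logarithm is necessary for general costs.
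\end{abstract}

\section{Introduction}

Selecting a valuable subset under a limited budget is a basic task in combinatorial optimization, and the budget is rarely known for good. A company placing sensors, for instance, may have its funding cut or extended while the plan is being made. An algorithm that stores good solutions for many budgets is well prepared for such changes.

The classical methods for this task are greedy. Nemhauser et al.\ obtained the ratio $1-1/e$ for monotone submodular functions under a cardinality constraint~\cite{NWF}. Khuller et al.\ treated coverage with linear costs by comparing the greedy solution with the best single element~\cite{KMN}, and Zhang and Vorobeychik extended this approach to monotone costs that can only be evaluated approximately~\cite{ZV}.

Pareto optimization treats the cost as a second objective and evolves a population of trade-offs. Friedrich and Neumann analyzed it for submodular functions~\cite{FN}, and Qian et al.\ proved that the algorithm POMC achieves the ratio $\phi=(\alpha_f/2)(1-e^{-\alpha_f})$ for general costs~\cite{QSYT}. The main theorem of Roostapour et al.~\cite[Theorem~5]{RNNF} states that, for any budget $b\in[0,B]$, POMC finds a $\phi$-approximation with constant probability within $Cn\Pm B/\dc$ iterations, where $C\ge 8e+1$. Their Theorem~6 replaces $B$ by $d$ in this bound after a budget increase of $d$. Variants for dynamic budgets were later studied by Bian et al.~\cite{BQNY}, Liu and Qian~\cite{LQ24}, and Wigney and Neumann~\cite{WN}. For submodular $f$ and linear costs, Zhu et al.\ obtained the ratio $1/2$ with a different evolutionary algorithm~\cite{ZBP}, and Liu and Qian obtained it for POMC~\cite{LQ25}.

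The proofs for general costs in~\cite{QSYT,RNNF,LQ24} let the population imitate the greedy algorithm. They start from a lemma on the element with the best ratio of gain to cost. They then maintain by induction an approximation ratio of the form $1-(1-\alpha_f i/(bk))^k$, with two auxiliary parameters $i$ and $k$. The last greedy step may exceed the budget, which is repaired by a comparison with the best single element. In~\cite{RNNF}, a Chernoff bound for dependent variables counts the successful steps, and budget increases need a further invariant that couples two budgets.

In this paper, we replace these steps by one estimate (Theorem~\ref{thm:drift}). We score a solution by its value minus a multiple of its cost, and look at the feasible member of the population with the best score. Every element of the optimum fits into this member. Either one such insertion reaches the target value, or the changes in score sum to at least a constant. Markov's inequality then finishes the proof. The argument needs nothing from the population except the empty set, so it applies equally at the start of the run and after a change.

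The ingredients have precedents. Reserving room for the most expensive element of the optimum is the idea behind Greedy+Max of Avdiukhin et al.~\cite{AYZ}. Zhu et al.\ brought it to evolutionary algorithms, and their invariant~\cite[Lemma~4]{ZBP} corresponds to our score being nonnegative. Their proof still uses a greedy lemma, an induction over greedy steps and a Chernoff bound. Crawford counted the progress made by all elements of the optimum under a cardinality constraint, obtained a bound of order $n\Pm$, and suggested that this could help for other constraints~\cite{Cr}. Our last step is the usual tail estimate for multiplicative drift~\cite{DJW,DG}. What we add is a potential that combines these ideas for general $f$ and general costs. No result from these works is assumed in our proofs.

The words ``for any budget'' need some care. We prove the theorem of~\cite{RNNF} for each fixed budget in full generality. The proof in~\cite{RNNF} also treats all budgets at once, by a union bound over $B/\dc$ budgets. That count is right when the costs are multiples of $\dc$, and whenever it is right we recover the simultaneous conclusion too. For arbitrary real costs we show that this conclusion is false, and that the correct worst-case time is $\Theta(n\Pm\log n)$.

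Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:theory} describes POMC, gives the lower bound, and then proves the upper bounds; the new proof is in Section~\ref{sec:pareto} and does not depend on the lower bound. Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

We use the setting of~\cite{RNNF}. Let $V$ be a set of $n\ge2$ elements. For a set function $h$, write $X+v=X\cup\{v\}$, $h(v)=h(\{v\})$ and $h(v\mid X)=h(X+v)-h(X)$. The \emph{submodularity ratio} of a monotone function $h$ is the largest $\alpha_h\in[0,1]$ such that
\begin{equation}\label{eq:ratio}
h(v\mid X)\ge\alpha_h\,h(v\mid Y)\qquad\text{for all }X\subseteq Y\subseteq V,\ v\notin Y.
\end{equation}
For $v\in Y$ the inequality holds trivially.

\begin{definition}[The Static Problem]
The input consists of monotone functions $f,c\colon2^V\to\mathbb{R}_{\ge0}$ with $c(\emptyset)=0$ and a bound $B\ge0$. The task is to maximize $f(X)$ subject to $c(X)\le B$.
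\end{definition}

The algorithm sees the cost through a function $\hc$ with $c\le\hc\le\psi c$ and $\alpha_{\hc}=\alpha_c$. The time bounds of~\cite{RNNF} presuppose
\[
\dc=\min\{\hc(v\mid X): X\subseteq V,\ v\notin X\}>0,
\]
and so do we. In particular, $\alpha_c>0$ and $c(v)>0$ for all $v$. The \emph{curvature} of $c$ is $\kappa_c=1-\min_{v}c(v\mid V\setminus\{v\})/c(v)$.

Solutions for a budget $b$ are compared with the optimum for a reduced budget. Let $K\ge1$ be an upper bound on the size of the sets with $c(X)\le b$. The choice in~\cite{RNNF} is the largest size of a feasible set, but any bound will do here. Put
\[
\beta=\alpha_c^2(1-\kappa_c),\qquad \gamma=\frac{1+\beta(K-1)}{K},
\]
and let $\tX_b$ maximize $f(X)$ subject to $c(X)\le\alpha_c\gamma b/\psi$. For linear costs and $\psi=1$, this is an optimal solution for $b$ itself. A \emph{$\phi$-approximation for $b$} is a set $X$ with $\hc(X)\le b$ and $f(X)\ge\phi f(\tX_b)$, where
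\begin{equation}\label{eq:phi}
\phi=\frac{\alpha_f}{2}\left(1-e^{-\alpha_f}\right)\le\frac{\alpha_f}{3}.
\end{equation}
We say that a population \emph{serves} $b$ if it contains such a set.

\begin{definition}[The Dynamic Problem]
During the run, the bound $B$ is replaced by $B^*=B+d\ge0$. Starting from the solutions found so far, the algorithm has to serve the budgets in $[0,B^*]$.
\end{definition}

\section{Theoretical Analysis}\label{sec:theory}

We first collect the three properties of POMC that the upper bounds use. An example then shows what can be expected for all budgets at once, after which we prove the static and dynamic guarantees.

\subsection{Algorithm}

Write $Y\succeq X$ if $f(Y)\ge f(X)$ and $\hc(Y)\le\hc(X)$, and $Y\succ X$ if in addition one of the inequalities is strict. POMC is shown in Algorithm~\ref{alg:pomc}. In~\cite{RNNF}, an offspring of cost above $B+1$ receives the value $-\infty$ and then loses against $\emptyset$, which is the same as discarding it. A change of $B$ leaves the population untouched.

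\begin{algorithm}[t]
$P\leftarrow\{\emptyset\}$\;
\For{$t=1,2,\dots$}{
 Draw a uniformly random parent $X\in P$\;
 Create $X'$ from $X$ by flipping the membership of each $v\in V$ independently with probability $1/n$\;
 \If{$\hc(X')\le B+1$ and no $Y\in P$ has $Y\succ X'$}{
  $P\leftarrow\{Y\in P: X'\not\succeq Y\}\cup\{X'\}$\;}
}
\caption{POMC}\label{alg:pomc}
\end{algorithm}

As in the proofs of~\cite{RNNF}, $\Pm$ is a fixed number that bounds $|P|$ during the iterations considered. Let $p=1/(en\Pm)$.
\begin{enumerate}
\item[(P1)] The population always contains $\emptyset$, the only set of cost $0$.
\item[(P2)] If $X$ is in $P$, or is created with $\hc(X)\le B$, then every later population contains some $Y\succeq X$. Indeed, $\succeq$ is transitive, and such a set is only rejected or removed in favor of one that dominates it.
\item[(P3)] For $X\in P$ and $v\notin X$, the next offspring is $X+v$ with probability at least $\frac{1}{\Pm}\cdot\frac1n(1-\frac1n)^{n-1}\ge p$.
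\end{enumerate}
Throughout, $C\ge8e+1$ is a constant and numbers of iterations are rounded up.

\subsection{A Lower Bound for Serving All Budgets}\label{sec:lower}

Consider the knapsack instance with items $v_1,\dots,v_n$, bound $B=4$, $\psi=1$, and linear functions $f$ and $\hc=c$ given by $f(v_i)=4^i$ and $c(v_i)=3+i/n$. Only $\emptyset$ and the singletons have cost at most $B+1$, and none of them dominates another. Hence $\Pm=n+1$ and $Cn\Pm B/\dc=O(n^2)$.

\begin{theorem}\label{thm:lower}
On this instance, with probability $1-o(1)$, POMC needs $\Omega(n^2\log n)$ iterations to serve all budgets in $[0,B]$.
\end{theorem}

\begin{proof}
Since $\phi>1/4$, the only $\phi$-approximation for the budget $c(v_i)$ is $\{v_i\}$. So all singletons have to be found. A missing singleton differs from $\emptyset$ in one bit and from every other member of $P$ in two. While $j$ singletons are missing, the probability of finding a new one depends only on $j$ and $n$. For $j\le n/2$ it is at most
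\[
\frac{j}{n-j+1}\left(\frac1n+\frac{n-j}{n^2}\right)\le\frac{4j}{n^2}.
\]
The time needed therefore stochastically dominates a sum $S$ of independent geometric variables with success probabilities $4j/n^2$, $1\le j\le n/2$. We have $E[S]=\Theta(n^2\log n)$ and $\mathrm{Var}[S]\le\sum_j n^4/(16j^2)=O(n^4)$. By Chebyshev's inequality, $S\ge E[S]/2$ with probability $1-O(1/\log^2n)$.
\end{proof}

\subsection{Pareto Optimization}\label{sec:pareto}

Give each element the \emph{weight} $w(v)=\hc(v)/\alpha_c>0$, and let $w(X)=\sum_{v\in X}w(v)$. By~\eqref{eq:ratio}, for all $X$ and $v$,
\begin{equation}\label{eq:weight}
\hc(v\mid X)\le w(v),\qquad\text{and hence}\qquad\hc(X)\le w(X).
\end{equation}
The reduced budget enters only through the following lemma. It is the standard curvature estimate (compare~\cite{IJB,ZV,QSYT}), and it is trivial for linear costs.

\begin{lemma}\label{lem:weight}
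For every budget $b$, we have $w(\tX_b)\le b$.
\end{lemma}

\begin{proof}
For $v\notin Y$ we have $c(v\mid Y)\ge\alpha_c\,c(v\mid V\setminus\{v\})\ge\beta c(v)$. Taking $Y=\emptyset$ shows $\beta\le1$. Thus $\gamma\le1$, $c(\tX_b)\le b$ and $|\tX_b|\le K$. Assume $\tX_b\neq\emptyset$, let $s=\sum_{v\in\tX_b}c(v)$, and let $m\ge s/K$ be the largest term. Inserting the most expensive element first gives $c(\tX_b)\ge m+\beta(s-m)\ge\gamma s$. Hence $w(\tX_b)\le\psi s/\alpha_c\le\psi c(\tX_b)/(\alpha_c\gamma)\le b$.
\end{proof}

We now come to the estimate from which all our upper bounds follow.

\begin{theorem}\label{thm:drift}
Let $0<\varepsilon\le1$, and let $O\subseteq V$ satisfy $w(O)\le b\le B$. Call a set $X$ \emph{good} if
\[
\hc(X)\le b\qquad\text{and}\qquad f(X)\ge\tau:=\frac{\alpha_f}{2+\varepsilon}\,f(O).
\]
Starting from any population that contains $\emptyset$, POMC has a good set after $t$ iterations with probability at least $1-2e^{-\varepsilon pt/2}$.
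\end{theorem}

\begin{proof}
If $\tau=0$ or $O=\emptyset$, then $\emptyset$ is good. If $|O|=1$, then $O$ is good, and each iteration creates it from $\emptyset$ with probability at least $p$. So let $\tau>0$ and $|O|\ge2$. Let $z$ be a heaviest element of $O$, let $R=O\setminus\{z\}$, and define the score
\[
g(X)=\frac{f(X)}{\tau}-\frac{\hc(X)}{w(R)}.
\]
The potential of $P$ is $Z=0$ if $P$ contains a good set, and otherwise
\[
Z=2-\max\{g(X):X\in P,\ \hc(X)\le b\}.
\]

Suppose that $P$ contains no good set, and let $X$ attain the maximum. By (P1),
\[
0\le g(\emptyset)\le g(X)\le f(X)/\tau<1.
\]
Thus $1<Z\le2$, and by (P2) the potential never increases. Moreover, $g(X)\ge0$ and $f(X)<\tau$ give $\hc(X)<w(R)$. By~\eqref{eq:weight}, every $v\in O$ therefore fits:
\[
\hc(X+v)\le w(R)+w(z)\le b.
\]

We claim that the next iteration decreases $Z$ by at least $\varepsilon p$ in expectation. If $X+v$ is good for some $v\in O$, this follows from (P2) and (P3), because creating $X+v$ takes $Z$ to $0$. Otherwise $f(X+z)<\tau$. Adding the elements of $R$ to $X+z$ one at a time leads to a superset of $O$, and by~\eqref{eq:ratio} the element $v$ gains at most $f(v\mid X)/\alpha_f$. Together with~\eqref{eq:weight}, this gives
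\[
\sum_{v\in R}g(v\mid X)\ge\frac{\alpha_f\bigl(f(O)-f(X+z)\bigr)}{\tau}-1\ge(2+\varepsilon)-1-1=\varepsilon.
\]
For each $v\in R$ with $g(v\mid X)>0$, the offspring is $X+v$ with probability at least $p$, and then $Z$ drops by at least $g(v\mid X)$ by (P2). These events are disjoint, which proves the claim.

Let $Z_t$ be the potential after $t$ iterations. As $Z_t\le2$, the claim yields $E[Z_{t+1}]\le(1-\varepsilon p/2)E[Z_t]$. A nonzero potential exceeds $1$, so
\[
\Pr(Z_t>0)\le E[Z_t]\le2e^{-\varepsilon pt/2}.\qedhere
\]
\end{proof}

Take $\varepsilon=1$ and $O=\tX_b$, which Lemma~\ref{lem:weight} allows. By~\eqref{eq:phi}, good sets are then $\phi$-approximations. For every $b\le B$, every $r\ge1$ and every starting population containing $\emptyset$, we obtain
\begin{equation}\label{eq:tail}
\Pr(b\text{ is not served after }Cn\Pm r\text{ iterations})\le2e^{-4r}\le e^{-3r}.
\end{equation}
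So $Cn\Pm$ iterations already serve any given budget with probability above $0.95$. The main theorem of~\cite{RNNF} is the case $r=B/\dc$.

To state it, note that $\hc(\tX_b)\le b$ by~\eqref{eq:weight} and Lemma~\ref{lem:weight}. A budget below the least positive value of $\hc$ thus has $\tX_b=\emptyset$ and is always served. In particular, there is nothing to prove if $B<\dc$.

\begin{theorem}\label{thm:static}
Let $r=B/\dc\ge1$, and run POMC from $\{\emptyset\}$ for $Cn\Pm r$ iterations. Then any given $b\in[0,B]$ is served with probability at least $1-e^{-3r}$. If $\hc$ takes $N$ values in $(0,B]$, then all $b\in[0,B]$ are served at once with probability at least $1-Ne^{-3r}$.
\end{theorem}

\begin{proof}
The first statement is~\eqref{eq:tail}. The $N$ values cut $[0,B]$ into $N+1$ intervals, on each of which the family $\{X:\hc(X)\le b\}$ is constant. Serving a budget that maximizes $f(\tX_b)$ within an interval therefore serves the whole interval. The first interval is always served, and we apply~\eqref{eq:tail} once for each of the others.
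\end{proof}

With the count $N\le B/\dc$ used in~\cite{RNNF}, the simultaneous success probability is at least $1-re^{-3r}$, compared with $1-re^{-r}$ there. By Theorem~\ref{thm:lower}, a constant simultaneous success probability is impossible in this time if the costs are unrestricted.

We turn to the dynamic problem. By (P2), a served budget stays served, so only increases of the bound require work.

\begin{theorem}\label{thm:dynamic}
Suppose that the population serves all budgets in $[0,B]$ when the bound rises to $B^*=B+d$, and let $r=\max\{1,d/\dc\}$. After $Cn\Pm r$ further iterations, any given $b\in[0,B^*]$ is served with probability at least $1-e^{-3r}$. If $\hc$ takes $N$ values in $(B,B^*]$, then all $b\in[0,B^*]$ are served at once with probability at least $1-(N+1)e^{-3r}$.
\end{theorem}

\begin{proof}
Use~\eqref{eq:tail} with the bound $B^*$. For the second statement, cut $(B,B^*]$ into $N+1$ intervals as in the previous proof.
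\end{proof}

If all values of $\hc$ are multiples of $\dc$, then $N+1\le r+2\le3r$, and the last probability is again at least $1-re^{-r}$. The statement of~\cite[Theorem~6]{RNNF} has $d/\dc$ in place of $\max\{1,d/\dc\}$, but the maximum is needed. In the instance of Section~\ref{sec:lower}, take $P=\{\emptyset\}$, $B^*=c(v_1)$, and $d$ so small that $Cn\Pm d/\dc\le1$. A single iteration serves $B^*$ with probability at most $1/n$.

It is also remarked in~\cite{RNNF} that the success probability for all budgets becomes $1-o(1)$ if the factors $B/\dc$ and $d/\dc$ are raised to at least $\log n$. This is true for arbitrary costs, and the logarithm alone suffices. The bound matches Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:all}
From any population containing $\emptyset$, POMC serves all budgets up to the current bound $B$ after $t$ iterations with probability at least $1-4n^2e^{-pt/4}$. This is $1-o(1)$ for $t\ge Cn\Pm\ln n$.
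\end{corollary}

\begin{proof}
For $v\in V$ and integers $6\le j\le2n$, let $O_{v,j}$ be a lightest set $O$ with $w(O)\le B$ and $2\alpha_ff(O)\ge jf(v)$, if there is one. Apply Theorem~\ref{thm:drift} to each $O_{v,j}$, with $b=w(O_{v,j})$ and $\varepsilon=1/2$. Require also that each singleton of cost at most $B$ is created; by (P1) and (P3), each is missed with probability at most $e^{-pt}$. These are at most $2n^2$ requirements, so all are met with the stated probability.

Assume that they are met, and fix $b\le B$ with $\tX_b\ne\emptyset$. Let $v\in\tX_b$ maximize $f(v)$. Then $\hc(v)\le b$, and $\alpha_ff(\tX_b)\le nf(v)$ by~\eqref{eq:ratio}. If $\alpha_ff(\tX_b)\le3f(v)$, then $\{v\}$ is a $\phi$-approximation, and $b$ is served by (P2). Otherwise $f(v)>0$, and $j=\lfloor2\alpha_ff(\tX_b)/f(v)\rfloor$ lies between $6$ and $2n$. As $\tX_b$ is a candidate for $O_{v,j}$, we have $w(O_{v,j})\le b$. Also $f(O_{v,j})\ge\frac{j}{j+1}f(\tX_b)\ge\frac67f(\tX_b)$. Since $\frac25\cdot\frac67>\frac13$, the good set found for $O_{v,j}$ is a $\phi$-approximation for $b$.

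For $t\ge Cn\Pm\ln n$, the failure probability is at most $4n^{-1/(4e)}$.
\end{proof}

Finally, for a cardinality constraint, the following statement contains both Corollaries~7 and~8 of~\cite{RNNF}.

\begin{corollary}
Let $\hc(X)=c(X)=|X|$ and $\psi=1$. Then $Cn^2\ln n$ iterations after the start or after a change, POMC serves all budgets up to the current bound with probability at least $1-2/n$.
\end{corollary}

\begin{proof}
We may take $\Pm=n+1\le2n$, and only budgets in $\{1,\dots,n\}$ matter. By Theorem~\ref{thm:drift} with $\varepsilon=1$, each of them up to the current bound fails with probability at most $2/n^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The guarantees of POMC under general cost constraints can be proved without tracing a greedy run. The best score in the population makes steady expected progress until a good solution appears, and this one fact gives both the static and the dynamic result. It also shows that a single budget is served within $O(n\Pm)$ iterations with constant probability, however large the budget or its change. Serving all budgets at once costs an additional factor $\Theta(\log n)$ in the worst case.

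\begin{thebibliography}{99}

\bibitem{AYZ}
D.~Avdiukhin, G.~Yaroslavtsev, and S.~Zhou.
\newblock ``Bring your own greedy''+Max: Near-optimal $1/2$-approximations for submodular knapsack.
\newblock arXiv:1910.05646, 2019.

\bibitem{BQNY}
C.~Bian, C.~Qian, F.~Neumann, and Y.~Yu.
\newblock Fast Pareto optimization for subset selection with dynamic cost constraints.
\newblock In {\em IJCAI 2021}, pages 2191--2197.

\bibitem{Cr}
V.~G. Crawford.
\newblock Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions.
\newblock In {\em IJCAI 2021}. arXiv:1908.01230.

\bibitem{DG}
B.~Doerr and L.~A. Goldberg.
\newblock Adaptive drift analysis.
\newblock {\em Algorithmica}, 65(1):224--250, 2013.

\bibitem{DJW}
B.~Doerr, D.~Johannsen, and C.~Winzen.
\newblock Multiplicative drift analysis.
\newblock {\em Algorithmica}, 64(4):673--697, 2012.

\bibitem{FN}
T.~Friedrich and F.~Neumann.
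\newblock Maximizing submodular functions under matroid constraints by evolutionary algorithms.
\newblock {\em Evolutionary Computation}, 23(4):543--558, 2015.

\bibitem{IJB}
R.~Iyer, S.~Jegelka, and J.~Bilmes.
\newblock Curvature and optimal algorithms for learning and minimizing submodular functions.
\newblock In {\em NIPS 2013}.

\bibitem{KMN}
S.~Khuller, A.~Moss, and J.~Naor.
\newblock The budgeted maximum coverage problem.
\newblock {\em Information Processing Letters}, 70(1):39--45, 1999.

\bibitem{LQ24}
D.-X. Liu and C.~Qian.
\newblock Biased Pareto optimization for subset selection with dynamic cost constraints.
\newblock arXiv:2406.12383, 2024.

\bibitem{LQ25}
D.-X. Liu and C.~Qian.
\newblock Improved theoretically-grounded evolutionary algorithms for subset selection with a linear cost constraint.
\newblock In {\em ICML 2025}, PMLR 267, pages 39275--39294.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
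\newblock An analysis of approximations for maximizing submodular set functions -- I.
\newblock {\em Mathematical Programming}, 14(1):265--294, 1978.

\bibitem{QSYT}
C.~Qian, J.~Shi, Y.~Yu, and K.~Tang.
\newblock On subset selection with general cost constraints.
\newblock In {\em IJCAI 2017}, pages 2613--2619.

\bibitem{RNNF}
V.~Roostapour, A.~Neumann, F.~Neumann, and T.~Friedrich.
\newblock Pareto optimization for subset selection with dynamic cost constraints.
\newblock {\em Artificial Intelligence}, 302:103597, 2022. Statement numbers refer to arXiv:1811.07806.

\bibitem{WN}
L.~Wigney and F.~Neumann.
\newblock Multitask Pareto optimization for monotone submodular problems with dynamic constraints.
\newblock arXiv:2608.10425, 2026.

\bibitem{ZV}
H.~Zhang and Y.~Vorobeychik.
\newblock Submodular optimization with routing constraints.
\newblock In {\em AAAI 2016}, pages 819--826.

\bibitem{ZBP}
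Y.~Zhu, S.~Basu, and A.~Pavan.
\newblock Improved evolutionary algorithms for submodular maximization with cost constraints.
\newblock In {\em IJCAI 2024}, pages 7082--7090. Statement numbers refer to arXiv:2405.05942.

\end{thebibliography}

\end{document}
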